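# Universal Switching Linear Prediction of Sequences With Arbitrary Amplitudes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret bounds for switching linear predictors charge $A^2\ln n$ per coefficient and $2A^2\ln n$ per transition, where $A$ bounds the entire signal. We determine what replaces $A^2\ln n$ when the amplitude is unknown and varies. It is the *harmonic energy* of each segment, $H=\sum_l d_{(l)}^2/l$, where $d_{(l)}$ is the $l$th largest magnitude among either the samples of the segment or the competitor's errors on it. We show that one sequential algorithm, given no bound on the signal, pays $(1+\epsilon)H$ per coefficient and $2(1+\epsilon)H$ per transition, plus a term per segment that does not grow with the data length. A lower bound for every amplitude envelope shows that the functional and both constants are min–max optimal to first order. We also give a transition-diagram algorithm, with complexity linear in the data length per sample, that charges each segment only for its own amplitude.**

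***Index Terms*—Chaining, min–max regret, prediction, transition diagram, unbounded signals, universal.**

## I. Introduction

In the competitive approach to prediction, an algorithm is compared, on every individual sequence, with the best member of a class chosen in hindsight. Fixed linear regressors were treated in [2]–[4]. Kozat and Singer [1] used the transition diagrams of universal source coding [5], [6] to extend these results to regressors that change at unknown times.

The game is as follows. At time $t$ the algorithm sees $y[t]\in[-A_y,A_y]^p$, predicts $\hat x[t]$, and observes $x[t]$. A competitor chooses a transition path $1=t_0<\dots<t_{k+1}=n+1$, with segments $I_i=[t_{i-1},t_i)$ of lengths $n_i$, and vectors $w_i\in\mathbb R^p$. For $\delta>0$, the regret is

$$R_n=\sum_{t=1}^n(x[t]-\hat x[t])^2-\sum_{i=1}^{k+1}\Big(\sum_{t\in I_i}(x[t]-w_i^Ty[t])^2+\delta\|w_i\|^2\Big).\tag{1}$$

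Given a bound $|x[t]|\le A$, the algorithm of [1] has regret about $(p(k+1)+2k)A^2\ln n$.

A single loud sample therefore raises the price of every segment, although the signals for which switching is intended, such as speech, change level as often as they change dynamics. The simulations in [1] tune the algorithm to the empirical standard deviation instead. This suggests a question: *which feature of the signal does $A^2\ln n$ stand for?*

The answer is neither the peak nor the power. For a finite sequence $d$ with sorted magnitudes $d_{(1)}\ge d_{(2)}\ge\cdots$, define

$$H(d)=\sum_l\frac{d_{(l)}^2}{l}.$$

We show that each segment costs about $pH$ for its coefficients and $2H$ for its end point, where $H$ is computed from that segment alone. The competitor's errors may be used in place of the samples. Roughly, universality multiplies the competitor's $l$th largest squared error in each segment by $1+(p+2)/l$.

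Without switching, an upper bound in terms of the samples is implicit in [2], [3], as recalled in Section III. Unknown signal ranges are handled for static competitors in [9], [10] and for drifting competitors in [11]. There the logarithmic term is multiplied by a maximum over the record. The change-point bounds of [12] are stochastic and assume one known noise level. Multi-scale expert algorithms [13] assign each expert a range in advance. The variable-share algorithm [8] replaces $n$ by the competitor's loss inside the logarithm, but keeps a global range in front of it. We know of no earlier switching bound of logarithmic order that is local in amplitude.

The usual method of bounding the regret on every interval [14] cannot give such a result. If the regret on every interval were at most a multiple of that interval's squared peak, the algorithm would have to predict zero whenever the next sample might be zero, that is, always.

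We instead use nested mixtures, as in chaining [15], [16], with one level for each amplitude. Each transition time is encoded on a clock driven by the large samples. Its leading digits are learned slowly enough to withstand those samples, and its later digits are learned faster.

Section II gives the upper and lower bounds. The upper bound is an existence result and is not computationally efficient. Section III gives an efficient algorithm with a weaker transition term. Section IV evaluates the bounds on examples.

## II. Switching Linear Regression

Here $x[t]$ is an arbitrary real sequence. For each segment choose any reference vector $g_i\in\mathbb R^p$, and put

$$H_i=H\big(x[t]-g_i^Ty[t]:t\in I_i\big),\qquad A_i=\max_{t\in I_i}|x[t]|,\qquad S_i=A_i+A_y\|g_i\|_1 .$$

The choice $g_i=0$ measures the signal, and $g_i=w_i$ measures the competitor's errors. Throughout, $C$ denotes constants depending only on $p$, $\epsilon$ and $\delta/A_y^2$.

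*Theorem 1:* For every $\epsilon>0$ there is a sequential algorithm, depending only on $\epsilon$, $p$ and $A_y$, such that for all $n$, all data, all transition paths, and all $w_i$ and $g_i$,

$$R_n\le(1+\epsilon)\Big(p\sum_{i=1}^{k+1}H_i+2\sum_{i=1}^{k}H_i\Big)+C\sum_{i=1}^{k+1}S_i^2.\tag{2}$$

No term of (2) couples two segments, and the dynamic range of the signal does not appear. If $N(\lambda)$ counts the entries of $d$ with magnitude above $\lambda$, then

$$H(d)=\int_0^\infty\sum_{l=1}^{N(\lambda)}\frac1l\;d(\lambda^2)\ \ge\ \int_0^\infty\ln(1+N(\lambda))\,d(\lambda^2).\tag{3}$$

Thus each amplitude level pays the logarithm of the number of samples that reach it.

The proof uses Vovk's aggregating rule [2], together with an estimate of its error when the outcome leaves the assumed range.

*Lemma 1:* Let $V$ be a random variable in a bounded interval $J$, and let $z\in\mathbb R$ and $\lambda>0$. Put

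$$G(x)=-2\lambda^2\ln E\,e^{-(x-V)^2/2\lambda^2},\qquad \hat x=z+\frac{G(z-\lambda)-G(z+\lambda)}{4\lambda}.$$

Then $\hat x\in J$, and for all real $x$,

$$(x-\hat x)^2\le G(x)+\frac{|J|^2}{4\lambda^2}\big((x-z)^2-\lambda^2\big)_+.\tag{4}$$

*Proof:* Normalize $z=0$ and $\lambda=1$. Let $d=V-\hat x$ and

$$f(x)=(x-\hat x)^2-G(x)=2\ln E\,e^{(x-\hat x)d-d^2/2}.$$

Then $f(1)=f(-1)$. The derivatives $f'/2$ and $f''/2$ are the mean and variance of $d$ under a tilted law. Hence $0\le f''\le|J|^2/2$, and $\hat x\in J$ because $f'$ has a zero. Combining the equal numbers $e^{f(\pm1)/2}$ with coefficients $(1\pm\hat x)/2$ gives

$$e^{f(1)/2}=E\big[e^{-\hat xd-d^2/2}(\cosh d+\hat x\sinh d)\big].$$

This is at most one. Indeed, $s\le e^{s-1}$, $(\sinh d)/d\le e^{d^2/6}$ and $d\coth d\le1+d^2/3$ give

$$\cosh d+\hat x\sinh d=\frac{\sinh d}{d}\,(d\coth d+\hat xd)\le e^{d^2/2+\hat xd}.$$

Convexity of $f$ now proves (4) for $|x|\le1$. Concavity of $f(x)-|J|^2(x^2-1)/4$, which takes equal values at $\pm1$, proves it for $|x|>1$. ∎

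*Proof of Theorem 1:* Normalize $A_y=1$ and let $\epsilon\le1/2$. It suffices to obtain the factor $1+O(\epsilon)$. Fix $\lambda_0>0$ and a depth $L$, both to be removed at the end. Put

$$\lambda_j=\lambda_0(1+\epsilon)^{-j},\qquad D=\lceil\epsilon^{-2}\rceil,$$

and let $s_j^0$ be the least integer with $2^{-s_j^0}\le\lambda_j$.

*1) The tree.* We build a tree of predictors with depths $0,\dots,L$. Each node has an infinite list of *entries* and knows the lists of its ancestors. An entry is a coarse description of one segment. It consists of a center $\gamma\in\mathbb R^p$, a dyadic cube $Q\subset\mathbb R^p$, a clock $u(t)$, and a threshold $U$ with finitely many binary digits. Some entries are *tied*: the $l$th tied entry of a node is tied to the $l$th entry of its parent.

Sample $t$ *misses* an entry of depth $j$ if $|x[t]-\gamma^Ty[t]|>\lambda_j$. Every list is preceded by an entry 0, with center zero, which closes at time $c_0=0$. The later entries open and close as follows.

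- Entry $l$ opens at the first time $o_l>c_{l-1}$ at which the sample misses entry $l-1$ or, if entry $l$ is tied, its parent entry opens.
- It closes at the first time $c_l\ge o_l$ at which $u(t)\ge U$ and, if it is tied, its parent entry has closed.

The root has any fixed list of untied entries. A random child, of depth $j$, draws its entries independently. With probability $1/3$ each, an entry is untied and new, tied and new, or tied and inherited.

An inherited entry copies the center, cube, clock and threshold of its parent entry. A new entry takes

$$\gamma=\epsilon\lambda_{j+D}\,\zeta/p,\qquad Q=2^{-s_j^0}\big(\zeta'+[0,1)^p\big),$$

where the coordinates of $\zeta,\zeta'\in\mathbb Z^p$ are independent with law $2^{-|z|}/3$. It takes $U\in\{0,1\}$ by a fair coin. Its clock is

$$u(t)=\frac1D\sum_{b=j}^{j+D-1}\Big(1-(1+\nu_b(t))^{-\epsilon}\Big)\in[0,1),\tag{5}$$

where $\nu_b(t)$ counts the samples after the entry's opening time, up to $t$, with $|x-\gamma^Ty|>\lambda_b$.

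In either case the entry is then refined. Draw $\Delta s,\Delta r\ge0$ independently with law $(1-2^{-\epsilon})2^{-\epsilon\Delta}$. Replace $Q$ by a uniformly chosen dyadic subcube whose side is smaller by the factor $2^{\Delta s}$, and append $\Delta r$ fair digits to $U$.

*2) The predictions.* A node of depth $j$ is *open* at time $t$ if $o_l<t\le c_l$ for some $l$, and *closed* otherwise. Let $\gamma$ and $Q$ belong to its last entry opened before $t$, and set

$$J_t=\begin{cases}\{w^Ty[t]:w\in Q\},&\text{if the node is open},\\ [\gamma^Ty[t]-\lambda_j,\ \gamma^Ty[t]+\lambda_j],&\text{if it is closed}.\end{cases}$$

This interval is known before $x[t]$ is seen. A leaf predicts its midpoint.

Any other node clips its children's predictions to $J_t$ and applies Lemma 1 with $z=\gamma^Ty[t]$ and $\lambda=\lambda_j$. Its weights start from the law above. After each sample they are multiplied by $e^{-(x[t]-V)^2/2\lambda_j^2}$, where $V$ is the clipped prediction, and renormalized. The update is skipped at the node's own opening times.

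Every node thus predicts within its own $J_t$. Only the first $t$ entries of each list matter through time $t$, so all expectations are countable sums. The algorithm outputs the prediction of the root.

*3) Describing a competitor.* Fix a competitor and data with $\max_t|x[t]|\le\lambda_0$. The root never opens. By induction on depth we construct finite lists with the following properties.

- **(a)** The entries belong to distinct segments, in increasing order, and each opens within its segment.
- **(b)** The entry of a segment $i\le k$ closes within $I_i$ and is not missed afterward in $I_i$. The entry of segment $k+1$ never closes.
- **(c)** A segment with an entry at depth $j-1$ has an entry at depth $j$ tied to it.

At depth $j$, suppose some entries have been listed. Let $t$ be the earlier of two times: the first miss of the last listed entry after it closes, and the opening time of the next parent entry not yet tied. Stop if $t>n$. Otherwise append an entry for the segment $i$ containing $t$, and tie it exactly when $i$ has an entry in the parent list.

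By (a) and (b) for the entries already listed, segment $i$ is later than theirs. If $i$ has a parent entry, that entry is the next one not yet tied. Hence the appended entry opens at $t$, and (a) and (c) are maintained.

It remains to choose the contents of the entry. Let $a=a_i$ be the first depth at which segment $i$ has an entry. Write

$$\Lambda=\max(S_i,\lambda_a),\qquad N_j=\#\{t\in I_i:|x[t]-g_i^Ty[t]|>(1-\epsilon)\lambda_j\}.$$

For $j\ge a$, let $s_j$ and $r_j$ be the least integers with

$$p\,2^{-s_j}\le\frac{\lambda_j^2}{\Lambda\sqrt{N_j+1}},\qquad 2^{-r_j}\le\frac{\epsilon}{D}(N_j+1)^{-1-\epsilon}.\tag{6}$$

Both are nondecreasing in $j$, and $s_j\ge s_j^0$.

Make the entry new if $j=a$ or $j\equiv\phi_i\pmod D$, and inherited otherwise. The residue $\phi_i$ is chosen in part 5 and depends only on $a$ and the sequences in (6). The center of a new entry is $g_i$ rounded toward zero on its grid. A center is used for at most $D$ consecutive depths, so $\|\gamma-g_i\|_1\le\epsilon\lambda_j$. Consequently at most $N_j$ samples of $I_i$ miss the entry.

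Let $Q$ be the dyadic cube of side $2^{-s_j}$ containing $w_i$. For $i\le k$, let $U$ be $u(t_i-1)$ truncated to $r_j$ binary places. For $i=k+1$, let $U=1$ and redefine $r_j=0$.

To verify (b), let $i\le k$. The entry closes at some $c\le t_i-1$, since $u(t_i-1)\ge U$ and its parent entry, if any, closes by then. The ties ensure that $c$ is no earlier than the opening of the entry that created the clock. By (5) and (6), a miss in $I_i$ after $c$ would advance the clock by at least $2^{-r_j}$. This would give $u(t_i-1)\ge U+2^{-r_j}$, contrary to the choice of $U$.

Call a node *good* if its list and those of its ancestors begin with the lists just constructed. The stopping rule shows, by induction on depth, that no further entry of a good node opens by time $n$. All good nodes of depth $j$ therefore have the same set $O_j$ of opening times in $[1,n]$.

*4) The loss of good nodes.* Let $\ell_j$ be the supremum, over good nodes of depth $j$, of the loss on $[1,n]\setminus O_j$. Since $O_0$ is empty, $\ell_0$ is the loss of the algorithm.

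Consider a good node of depth $j<L$ and a good child, at a time $t\notin O_j$.

- If the node is open, then by (c) the child is open in the same segment and has a subcube. Clipping leaves its prediction unchanged, and $t\notin O_{j+1}$.
- If the node is closed, then $x[t]\in J_t$. Clipping cannot increase the child's loss, and it leaves that loss at most $4\lambda_j^2$.

The child's total clipped loss outside $O_j$ is therefore at most $\ell_{j+1}+4\lambda_j^2|O_{j+1}|$.

Outside $O_j$, the last term of (4) is nonzero only at misses while the node is open. Segment $i$ has at most $N_j$ of these. At each one, $|x-\gamma^Ty|\le S_i\le\Lambda$ and $|J_t|\le p2^{-s_j}$. By (6), they contribute at most $\lambda_j^2/4$ per entry.

Let $P_{j+1}$ be the prior probability that a child is good. Summing (4) over $t\notin O_j$, where the terms $G$ telescope, and using $|O_j|\le|O_{j+1}|$, we obtain

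$$\ell_j\le\ell_{j+1}+2\lambda_j^2\ln\frac1{P_{j+1}}+5\lambda_j^2|O_{j+1}|.\tag{7}$$

An open good leaf predicts within $\lambda_L$ of the competitor. A closed one, outside $O_L$, predicts within $\lambda_L$ of $x[t]$. Hence

$$\ell_L\le\sum_i\sum_{t\in I_i}\big(|x[t]-w_i^Ty[t]|+\lambda_L\big)^2.\tag{8}$$

*5) The cost of a segment.* Each $P_j$ is a product over entries, so the sum of the charges in (7) splits by segment. A segment with no entry costs nothing. For any other segment, put $b_{a-1}=0$ and

$$b_j=\big[(p+\epsilon)(s_j-s_a^0)+(1+\epsilon)r_j\big]\ln2,\qquad j\ge a.$$

The negative log probability of an inherited entry is at most $C+b_j-b_{j-1}$. That of a new entry is at most $b_j+C(1+(S_i+\|w_i\|_1)/\lambda_j)$. The segment is therefore charged at most

$$(1+\epsilon)^2\Big[\sum_{j\ge a}2\lambda_j^2(b_j-b_{j-1})+\sum_{j\ge a,\ j\equiv\phi_i}2\lambda_j^2b_j\Big]+C\lambda_a(\Lambda+\|w_i\|_1).\tag{9}$$

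Summation by parts turns the first sum into

$$\Sigma=\sum_{j\ge a}2(\lambda_j^2-\lambda_{j+1}^2)\,b_j .$$

Since $\lambda_j^2-\lambda_{j+1}^2\ge\epsilon\lambda_j^2$, the best residue $\phi_i$ makes the second sum at most $\Sigma/(\epsilon D)\le\epsilon\Sigma$. By (6),

$$2b_j\le\kappa_i\ln(N_j+1)+C\big(1+\ln(\Lambda/\lambda_j)\big),$$

where $\kappa_i=p+\epsilon+2(1+\epsilon)^2$ for $i\le k$ and $\kappa_{k+1}=p+\epsilon$. Comparing $\Sigma$ with the integral in (3) gives

$$\Sigma\le\kappa_i(1-\epsilon)^{-2}H_i+C\Lambda^2.$$

The term of (9) containing $\|w_i\|_1$ is at most $\delta\|w_i\|^2+C\lambda_a^2$. Thus (9) is at most

$$(1+O(\epsilon))\,\kappa_iH_i+\delta\|w_i\|^2+C(S_i^2+\lambda_{a_i}^2).\tag{10}$$

The entry at depth $a_i$ is untied, so it opens at a miss of the preceding entry. If that entry belongs to segment $i'$, then $\lambda_{a_i}<S_i+S_{i'}$, with $S_{i'}=0$ for entry 0. Charge $\lambda_{a_i}^2$ to whichever of the two segments has the larger $S$. A segment is charged at most twice per depth, and only at depths with $\lambda_j<2S$. Therefore $\sum_i\lambda_{a_i}^2\le C\sum_iS_i^2$.

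*6) Removing the range.* Equations (7)–(10) prove (2) whenever $\max_t|x[t]|\le\lambda_0$, up to the excess in (8), which vanishes as $\lambda_L\to0$. No constant depends on $\lambda_0$ or $L$.

Take a sequence of these algorithms with $\lambda_0\to\infty$ and $\lambda_L\to0$. Each is a map from finite histories to $[-\infty,\infty]$, so by Tychonoff's theorem the sequence has a cluster point. Any instance of (2) involves finitely many predictions, and a subsequence converges to the cluster point on those. The cluster point thus satisfies (2), which also forces its predictions to be finite. ∎

We turn to the lower bound. An *envelope* is a sequence $\alpha_1\ge\dots\ge\alpha_m\ge0$, extended by zeros. A segment *lies under* it if the $l$th largest magnitude of its samples is at most $\alpha_l$ for every $l$.

*Theorem 2:* Let $\epsilon>0$, $m\ge3$, $k\ge0$ and $n=(k+1)m$. For every envelope and every sequential algorithm, there are data and a competitor with $k$ transitions such that every segment lies under the envelope and

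$$R_n\ge(1-\epsilon)\big(p(k+1)+2k\big)H(\alpha)-C(k+1)\alpha_1^2\ln\ln m.\tag{11}$$

For fixed $p$, $\delta$ and $A_y$, the min–max regret under the envelope is therefore

$$(1+o(1))\big(p(k+1)+2k\big)H(\alpha)\tag{12}$$

whenever $m\to\infty$ and $H(\alpha)/(\alpha_1^2\ln\ln m)\to\infty$. This holds uniformly in $k$, and knowing the envelope gives no first-order advantage.

The coefficient term adapts the Bayesian arguments of [2], [4]. The transition term is a square-loss counterpart of Merhav's coding bound [7]. To obtain it, the source grows louder as evidence for a change accumulates, so that false alarms use few large samples.

*Proof of Theorem 2:* Normalize $A_y=\alpha_1=1$ and fix a small $\eta>0$. We may assume that $m$ is large in terms of $\eta$ and $p$, since otherwise the zero sequence gives (11) after increasing $C$. Put

$$\rho=\frac{1+\eta}{1-\eta},\qquad B=\lceil\ln^2m\rceil,\qquad M=\Big\lfloor\frac m{\ln^3m}\Big\rfloor,\qquad h^*=\Big\lfloor\log_\rho\frac M{\ln m}\Big\rfloor .$$

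For $0\le h\le h^*$, let $l_h=\lfloor m\rho^{-h}\rfloor$ and $q_h=\lceil BM\rho^{-h}\rceil$. For large $m$,

$$q_h\ge2B,\qquad\sum_{h'=h}^{h^*}q_{h'}\le l_h/4,\qquad BM\le m/2.\tag{13}$$

*1) The source.* Let $w_{i,r}=(-1)^i\eta+\xi_{i,r}$, where the $\xi_{i,r}$ are independent with density $B\cos^2(\pi B\xi/2)$ on $[-1/B,1/B]$. A sample of *rank* $l$ in coordinate $r$ of segment $i$ has $x=\alpha_l\sigma$ and $y=\alpha_le_r$. Here $e_r$ is the unit vector and $\sigma=\pm1$ is a fresh sign with mean $w_{i,r}$. A *silent* sample also draws a sign, but has $x=0$ and $y=0$.

The data alternate between $k+1$ training blocks and $k$ search blocks, and are then padded with zeros to length $n$.

Training block $i$ lies in segment $i$. For $l=1,\dots,\lfloor m/2p\rfloor$ in turn, it has one sample of rank $2pl$ in each coordinate.

Search block $i$ has $\tau$ trials, where $\tau$ is independent and uniform on $\{1,\dots,M\}$. Each trial has $B$ samples in coordinate 1, and segment $i+1$ begins with the last trial. The *height* of a sample is $(-1)^{i+1}$ times the sum of the earlier signs in its trial. For $0\le h\le h^*$, the first $q_h$ samples of height $h$ in the block have rank $l_h$. All its other samples are silent.

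A segment meets one training block and at most two search blocks. By (13), it has at most $l/2+l/4+l/4$ samples of rank at most $l$, so it lies under the envelope.

Write $\mu[t]=w_i^Ty[t]$ for $t\in I_i$. The expected regret is $\sum_tE(\hat x[t]-\mu[t])^2$ minus a penalty of at most $C(k+1)$. We may bound each term from below after giving the predictor extra information.

*2) Training blocks.* Reveal the transition path and all earlier signs. Before the $l$th sample in a coordinate, at most $l+B$ signs depend on that coefficient. Each has Fisher information at most $(1-4\eta^2)^{-1}$, and the prior has Fisher information $\pi^2B^2$.

By the van Trees inequality [18], the mean square error of any estimator is at least the reciprocal of the total of these informations. It is thus at least $(1-4\eta^2)/(l+11B^2)$. Since $\alpha_{2pl}^2/l\ge\sum_{j=2pl}^{2pl+2p-1}\alpha_j^2/j$, a training block contributes at least

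$$p(1-4\eta^2)\sum_l\frac{\alpha_{2pl}^2}{l+11B^2}\ge p(1-4\eta^2)H(\alpha)-O(\ln\ln m).\tag{14}$$

*3) Search blocks.* Reveal all the $w_i$, all earlier signs, and the current position in the block. Let $P$ be the posterior probability that the current trial is the last. At a sample of rank $l_h$, the mean $\mu[t]$ has two possible values, which differ by at least $\alpha_{l_h}(2\eta-2/B)$. Its conditional variance is at least $\alpha_{l_h}^2(2\eta-2/B)^2P(1-P)$. The block therefore contributes at least

$$(2\eta-2/B)^2\,E\sum\alpha_{l_h}^2(1-P),\tag{15}$$

where the sum runs over the nonsilent samples of the last trial.

The height is a random walk. Its drift is $\eta+O(1/B)$ in the last trial and $-\eta+O(1/B)$ in the earlier ones. The probability of any path of at most $B$ steps is within a factor $e^3$ of its value at drift exactly $\pm\eta$. The likelihood ratio between those two exact drifts is $\rho^h$ at height $h$. In trial $s$, at a height $h\le h^*$, we thus have

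$$P\le\frac{e^6\rho^h}{M-s}\le\frac{e^6M}{(M-s)\ln m}.$$

With probability $1-o(1)$ we have $M-\tau\ge M/\sqrt{\ln m}$, and then $P=o(1)$ throughout (15).

A walk with steps $\pm1$ and drift $\theta>0$, started at zero, visits each $h\ge0$ an expected $1/\theta$ times. By the likelihood ratio, the earlier trials together visit $h$ at most $e^3M\rho^{-h}/\eta$ times in expectation. By Markov's inequality and a union bound, with probability $1-O(h^*/B)=1-o(1)$ they use at most half of every quota $q_h$. By (13), no sample of the last trial with height in $[0,h^*]$ is then silent.

Given the $w_i$, the signs of the last trial are independent of these two events. Since $h^*=o(B)$, Hoeffding's inequality shows that ending its walk after $B$ steps loses $o(1)$ expected visits to $[0,h^*]$. Hence (15) is at least

$$(4\eta-o(1))\sum_{h=0}^{h^*}\alpha_{l_h}^2-o(1).$$

By monotonicity of $\alpha$, and because $m\rho^{-h^*}=O(\ln^4m)$,

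$$\ln\rho\sum_{h=0}^{h^*}\alpha_{l_h}^2\ge\int_{m\rho^{-h^*}}^m\alpha_{\lceil v\rceil}^2\,\frac{dv}v\ge H(\alpha)-O(\ln\ln m).$$

As $\eta\to0$, $4\eta/\ln\rho\to2$. Adding $k$ search blocks and $k+1$ copies of (14) proves (11) in expectation, and hence for some realization. ∎

## III. Switching Adaptive Filters

We next give an efficient algorithm on the linear transition diagram of [1], [5]. Let $f_s[t]$, $t\ge s$, be the predictions of an arbitrary adaptive filter started at time $s$.

*Theorem 3:* For $0<\epsilon\le1$, there is a sequential algorithm that uses $O(t)$ operations at time $t$, apart from running the filters, such that for every real sequence and every transition path,

$$\sum_{t=1}^n(x[t]-\hat x[t])^2\le\sum_{i=1}^{k+1}\Big[\sum_{t\in I_i}(x[t]-f_{t_{i-1}}[t])^2+2A_i^2\Big(1+\ln\frac{n(n_i+1)^{1+\epsilon}}{\epsilon}\Big)\Big].\tag{16}$$

For example, take the regularized least squares predictor used in [1]. Its regret on a segment beginning at $s$, with the penalty of (1), is at most $\sum_tx[t]^2\beta_t$ [2], [3], where

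$$\beta_t=y[t]^T\Big(\delta I+\sum_{\tau=s}^ty[\tau]y[\tau]^T\Big)^{-1}y[t].$$

Deleting samples can only increase the remaining $\beta_t$. By the usual determinant bound, any $N$ of them sum to at most $p\ln(1+NA_y^2/\delta)$. Integrating over amplitude levels as in (3), and taking $g_i=0$, we obtain

$$R_n\le\sum_{i=1}^{k+1}\big(pH_i+(4+2\epsilon)A_i^2\ln n+CA_i^2\big)\tag{17}$$

with $O(tp^2)$ operations at time $t$. The coefficient term is that of Theorem 1. The transition term is larger, but it involves only the segment's own peak.

### A. Algorithmic Description

Write $\Gamma(x,v)=x^2-(x-v)^2$, and define

$$z\oplus_az'=2a^2\ln\big(e^{z/2a^2}+e^{z'/2a^2}\big),$$

with $\oplus_0$ the maximum. Before time $t$, each state $s\le t$ has a score $z_s$ and a peak $a_s=\max_{s\le\tau<t}|x[\tau]|$. Thus $a_1\ge\dots\ge a_t=0$. Initially $z_1=0$. At time $t$, perform the following steps.

1. Clip $f_s[t]$ to $[-a_s,a_s]$, obtaining $v_s$. Set $Z_t=z_t$ and $u_t=0$. For $s=t-1,\dots,1$, set $Z_s=z_s\oplus_{a_s}Z_{s+1}$. Obtain $u_s$ from Lemma 1, with center zero and $\lambda=a_s$, applied to $v_s$ and $u_{s+1}$ with weights proportional to $e^{z_s/2a_s^2}$ and $e^{Z_{s+1}/2a_s^2}$. If $a_s=0$, set $u_s=0$. Predict $u_1$.
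2. Observe $x=x[t]$. Let $\bar x_s$ be $x$ clipped to $[-a_s,a_s]$, and let $e_s=(x^2-a_s^2)_+$. Add $\Gamma(\bar x_s,v_s)-e_s$ to $z_s$.
3. Subtract $2e_s\ln t$ from $z_s$, and replace $a_s$ by $\max(a_s,|x|)$.
4. Let $\pi_s=1-\big(\frac{t-s+1}{t-s+2}\big)^\epsilon$. Create state $t+1$ with peak zero and score $\max_s(z_s+2a_s^2\ln\pi_s)$. Then add $2a_s^2\ln(1-\pi_s)$ to $z_s$ for each $s\le t$.

Clipping at a running maximum follows [9], [17], and the duration weights are of the type used in [6].

*Proof of Theorem 3:* Regard the $Z_s$ as functions of the current scores and peaks. We show that $Z_1$ increases by at most $\Gamma(x,u_1)$ per sample.

For fixed $u$ and $x$, the quantity

$$\Gamma(\mathrm{clip}_a(x),u)-(x^2-a^2)_+$$

is nondecreasing in $a\ge|u|$. Its derivative is $2a\pm2u$ for $a<|x|$, and it equals $\Gamma(x,u)$ for $a\ge|x|$. Since $|u_{s+1}|\le a_{s+1}\le a_s$, Lemma 1 and downward induction show that step 2 increases $Z_s$ by at most $\Gamma(\bar x_s,u_s)-e_s$. For $s=1$ this is at most $\Gamma(x,u_1)$.

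For at most $t$ scores, $T\ln\sum e^{z/T}-T\ln t$ is nonincreasing in $T$, by the power mean inequality. Carry out step 3 in stages. Each stage raises the group of smallest peaks to the next peak or to $|x|$, whichever is smaller, and subtracts $\ln t$ times the increase in $T=2a^2$. No stage increases $Z_1$.

In step 4, let $s^*$ attain the maximum. The operation $\oplus_a$ is associative, commutative and nondecreasing in $a$. By induction, the new $Z_s$ is at most the old $Z_s\oplus_{a_s}z_{t+1}$ for $s>s^*$. At $s^*$, the reduced score and $z_{t+1}$ combine to give exactly the old score. Hence $Z_1$ does not increase.

It follows that $\sum_t\Gamma(x[t],\hat x[t])\ge Z_1\ge z_{n+1}$ at the end. Now follow the competitor's path through the diagram. In segment $i$, the quantities $e_s$ of state $s=t_{i-1}$ sum to $A_i^2$. Clipping is a contraction, so

$$\Gamma(\bar x_s,v_s)\ge\Gamma(x,f_s[t])-e_s.$$

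The segment's duration weights multiply to $n_i^{-\epsilon}-(n_i+1)^{-\epsilon}\ge\epsilon(n_i+1)^{-1-\epsilon}$, and $a_s\le A_i$ throughout. The segment therefore adds at least

$$\sum_{t\in I_i}\Gamma(x[t],f_s[t])-2A_i^2-2A_i^2\ln n-2A_i^2\ln\frac{(n_i+1)^{1+\epsilon}}{\epsilon}$$

to the score passed to the next segment. Summing over $i$ proves (16). ∎

## IV. Examples

*Constant level.* For $\alpha_l=A$, we have $H\sim A^2\ln m$. Equation (12) recovers the leading term of the upper bound in [1] and shows that its transition term is necessary.

*Impulses.* If a segment has $b\ge1$ samples of magnitude at most $A$ and the rest are at most $\sigma$, then

$$H_i\le A^2(1+\ln b)+\sigma^2\ln n_i.$$

An isolated impulse costs $O(A^2)$ once, rather than a multiple of $A^2\ln n$ in every segment.

*Accurate competitors.* Take $g_i=w_i$. If the competitor's errors in segment $i$ are at most $\sigma_i$, that segment costs at most $(1+\epsilon)(p+2)\sigma_i^2\ln n_i+CS_i^2$. The logarithm is multiplied by the local noise level, however loud the signal is. For exactly piecewise linear data, the regret does not grow with the segment lengths.

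*Gaussian envelopes.* For $\alpha_l^2=2\sigma^2\ln(m/l)$, the mean square is at most $2\sigma^2$, while $H\sim\sigma^2\ln^2m$. The min–max regret is asymptotically

$$\big(p(k+1)+2k\big)\sigma^2\ln^2m.$$

The bound based on the peak is too large by a factor of two. Replacing the peak by the standard deviation understates the regret by a factor of order $\ln m$, so no algorithm can guarantee that value on individual sequences.

## V. Conclusion

The price of competing with switching linear regressors is governed by the harmonic energy of each segment, counted once per coefficient and twice per transition. It is attainable without knowledge of the amplitude, and it is optimal to first order under every envelope with $H\gg\alpha_1^2\ln\ln m$. A linear transition diagram attains the coefficient term and confines the effect of a loud sample to its own segment. We have not attained the sharp transition term efficiently, nor determined the exact constant when different segments have different envelopes.
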